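# The Dimension-Free Matrix–Vector Complexity of Monotone Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for the horizontal linear complementarity problem $Qx+Rz=b$, $x^Tz=0$, $x,z\ge0$ that access $Q$, $R$ and their transposes only through products with vectors. Assume that the problem is monotone, that it has a solution of norm at most $D$, and that the singular values of $(Q,R)$ lie in $[L/\kappa,L]$. For $\kappa\ge24$ and small $\varepsilon$, the number of products needed to find a complementary pair with residual at most $\varepsilon LD$, in the worst case over all dimensions, is of order $\min\{\sqrt\kappa/\varepsilon,\,1/\varepsilon^2\}$. If the pair must also have norm at most $3D$, the number is of order $\kappa/\varepsilon$. The upper bounds are attained by one iteration with no inner loop, and the lower bounds hold for randomized methods. The order $1/\varepsilon^2$ is also exact under the weaker hypotheses that $RQ^T$ is negative semidefinite and that there is a feasible pair of norm at most $D$.

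**Key words:** Horizontal linear complementarity problem, factorization-free methods, Halpern iteration, condition number, lower complexity bounds.

**AMS Subject Classifications.** 65K05, 90C33, 90C60

## 1. Introduction

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for $x,z\in\mathbb R^n$ with

$$Qx+Rz=b,\qquad x^Tz=0,\qquad x,z\ge0. \tag{1}$$

The standard problem (LCP) is the case $R=-I$. A pair $x,z\ge0$ is called *feasible* if its residual $Qx+Rz-b$ vanishes, and *complementary* if $x^Tz=0$. The problem is *monotone* if $Qu+Rv=0$ implies $u^Tv\ge0$. All norms are Euclidean or spectral unless otherwise stated.

Converting (1) to an LCP may destroy sparsity. For this reason Friedlander, Martínez and Santos [6] called for methods that leave $Q$ and $R$ as they are. They introduced the problem

$$\text{Minimize } f(x,z)=\rho\|Qx+Rz-b\|^2+(x^Tz)^p\quad\text{subject to } x,z\ge0, \tag{2}$$

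with $\rho>0$ and $p>1$. They proved that its stationary points solve (1) whenever (1) is feasible and $RQ^T$ is negative semidefinite, a condition weaker than monotonicity. They also conjectured that local methods for (2), many of which need no factorization, solve (1) efficiently. Our purpose is to determine how efficient a method based on matrix–vector products can be under these hypotheses.

A *call* submits a vector $d$ and receives $Qd$, $Rd$, $Q^Td$ and $R^Td$. A *method* knows $n$, $b$ and the parameters of the problem class. It makes calls adaptively, possibly at random, and returns a pair $x,z\ge0$. Between calls it may perform any measurable computation in exact arithmetic. Values, gradients and Hessian–vector products of $f$ each cost a bounded number of calls. We consider two classes, each containing problems of every order $n$:

- $\mathcal F(L,D)$: the matrix $RQ^T$ is negative semidefinite, $\|(Q,R)\|\le L$, and there is a feasible pair of norm at most $D$.
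- $\mathcal M(L,D,\kappa)$: the problem is monotone, the $n$ singular values of $(Q,R)$ lie in $[L/\kappa,L]$, and there is a solution of norm at most $D$.

The first class contains the second. The table gives, up to universal constant factors, the worst-case number of calls needed to return a complementary pair with residual at most $\varepsilon LD$. It holds for $\kappa\ge24$ and $\varepsilon$ below a universal constant.

| Class | Restriction on the answer | Calls |
|---|---|---|
| $\mathcal M(L,D,\kappa)$ | none | $\min\{\sqrt\kappa/\varepsilon,\ 1/\varepsilon^2\}$ |
| $\mathcal M(L,D,\kappa)$ | norm at most $3D$ | $\kappa/\varepsilon$ |
| $\mathcal F(L,D)$ | none | $1/\varepsilon^2$ |

A monotone LCP scaled so that $\|Q\|\le1$ has $\kappa\le\sqrt2$ and needs only $O(1/\varepsilon)$ calls. A linear system also needs only $O(1/\varepsilon)$ calls for this criterion, however ill-conditioned it is [12]. Thus ill-conditioning and complementarity together make the problem quadratically harder, although neither does so alone. Moreover, when $\kappa$ is large, an optimal method must sometimes return points much larger than the solution, even if the solution is unique.

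Interior point methods solve monotone HLCPs in polynomial time [19], but they solve a linear system at every step. Methods closer to ours use the classical substitution $w=x-z$, which goes back to Minty [11] and turns (1) into an absolute value equation $Aw+B|w|=b$. Mezzadri and Galligani [10] develop splitting methods on this basis. Xie, Qi and Han [18] study steps along $-A^T(Aw+B|w|-b)$ and randomized variants, with linear rates that depend on singular values or error bound constants. Xiao, Zhang and Zhong [17] obtain rates of that kind for a projected gradient method, as well as an $O(1/\varepsilon^2)$ bound for stationarity, though not for the residual.

The best bound on $\mathcal M(L,D,\kappa)$ that we can derive directly from earlier work uses Halpern's iteration [4, 7, 9] on the map $w\mapsto A^{-1}(b-B|w|)$. That iteration is optimal for general nonexpansive maps [13]. Each evaluation of the map, however, is a linear solve costing order $\kappa$ calls up to logarithms, and this cost cannot be improved in general [3]. The total is $\kappa/\varepsilon$ up to logarithms. We gain the factor $\sqrt\kappa$ by never completing a linear solve. Our algorithm combines Halpern's iteration, the direction used in [18], and a single step of Polyak's heavy-ball method [14] per iteration. Treating cheap and expensive parts of a problem on different time scales is in the spirit of sliding [8].

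The lower bound uses chains that are revealed one link per call, as in [1, 12]. For randomized methods the links are masked by Gaussian noise, as in [15]. Matrix–vector lower bounds for other problems without rotation invariance are given in [5, 16]. The new element here is a pair of chains coupled through a hidden vector of signs.

Section 2 contains the algorithm, its analysis and the statement of the lower bound. Section 3 constructs the worst-case problems, and Section 4 has some closing comments.

## 2. Main Results

Put $A=(Q-R)/2$ and $B=(Q+R)/2$. Then $Qx+Rz=A(x-z)+B(x+z)$ and, for all $y$,

$$y^TRQ^Ty=\|B^Ty\|^2-\|A^Ty\|^2,\qquad \|(Q,R)^Ty\|^2=2\|A^Ty\|^2+2\|B^Ty\|^2. \tag{3}$$

The complementary pairs are exactly the pairs $x=\max(w,0)$, $z=\max(-w,0)$ with $w\in\mathbb R^n$. Such a pair has norm $\|w\|$ and residual

$$F(w)=Aw+B|w|-b.$$

**LEMMA 1.**

(a) *$RQ^T$ is negative semidefinite if and only if $B=AC$ for some $C$ with $\|C\|\le1$.*

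(b) *The HLCP is monotone if and only if $A$ is nonsingular and $\|A^{-1}B\|\le1$.*

(c) *For a problem in $\mathcal F(L,D)$ we can write $F(w)=Ag(w)$, where, for all $w$ and $w'$,*

$$2\,(g(w)-g(w'))^T(w-w')\ge\|g(w)-g(w')\|^2, \tag{4}$$

$$g(w)^Tw\ge-D^2. \tag{5}$$

*Proof.* (a) By (3), the hypothesis says that $\|B^Ty\|\le\|A^Ty\|$ for all $y$. In that case $A^Ty\mapsto B^Ty$ is a well-defined linear map of norm at most one on the range of $A^T$. Extend it by zero on the orthogonal complement and call it $C^T$. The converse is immediate.

(b) Since $4u^Tv=\|u+v\|^2-\|u-v\|^2$, monotonicity means that $Aw+Bs=0$ implies $\|w\|\le\|s\|$. The case $s=0$ shows that $A$ is nonsingular, and the equivalence follows.

(c) Let $(\bar x,\bar z)$ be feasible with norm at most $D$. Put $\bar w=\bar x-\bar z$, $\bar s=\bar x+\bar z$ and

$$g(w)=w-\bar w+C(|w|-\bar s).$$

Then $F=Ag$. The map $w\mapsto w-g(w)$ is nonexpansive, which is equivalent to (4). Expanding $\|g(w)+\bar w-w\|^2\le\||w|-\bar s\|^2$ gives

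$$2g(w)^Tw\ge\|g(w)+\bar w\|^2+2(\bar s^T|w|-\bar w^Tw)-\|\bar s\|^2.$$

Since $\bar s\ge|\bar w|$ and $\|\bar s\|^2\le2D^2$, we obtain (5). QED

**ALGORITHM.** Divide $Q$, $R$ and $b$ by $L$, so that $L=1$. Choose $h>0$, $\theta\ge0$ and $\beta\in[0,1)$. For $\xi=(y,u,v)\in\mathbb R^{3n}$, define $w(\xi)$ and $T(\xi)=(y^+,u^+,v^+)$ by

$$\begin{aligned}
w&=hA^Ty+u, & y^+&=y-F(w),\\
u^+&=u+\beta(u-v)-A^T(Au-\theta y^+),\qquad & v^+&=u.
\end{aligned} \tag{6}$$

Iterate

$$\xi_0=0,\qquad \xi_{k+1}=\frac{k+1}{k+2}\,T(\xi_k). \tag{7}$$

After $k$ iterations, return the complementary pair $(x_k,z_k)$ determined by $w_k=w(\xi_k)$.

This takes at most $5k+1$ calls. The variable $u$ follows the moving target $\theta A^{-1}y$, with one heavy-ball step per iteration.

The next lemma is known [4, 9]. We include the short proof because we need (8) without assuming that a fixed point exists.

**LEMMA 2.** *Let $T$ be a nonexpansive map of an inner product space, let $\xi_k$ be given by (7), and put $G_k=\xi_k-T(\xi_k)$. Then*

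$$k\|G_k\|^2\le-2\langle G_k,\xi_k\rangle. \tag{8}$$

*If $T(\xi_*)=\xi_*$, then $\|G_k\|\le2\|\xi_*\|/(k+1)$ and $\|\xi_k-\xi_*\|\le\|\xi_*\|$.*

*Proof.* Let $V_k=\frac12k(k+1)\|G_k\|^2+(k+1)\langle G_k,\xi_k\rangle$. By (7),

$$\xi_{k+1}-\xi_k=-\frac{\xi_{k+1}}{k+1}-G_k=-\frac{\xi_k+(k+1)G_k}{k+2}.$$

Pairing the first expression with $G_{k+1}$ and the second with $G_k$, we find

$$V_k-V_{k+1}=(k+1)(k+2)\Big[\langle G_{k+1}-G_k,\xi_{k+1}-\xi_k\rangle-\tfrac12\|G_{k+1}-G_k\|^2\Big].$$

The bracket is nonnegative because $T$ is nonexpansive. Hence $V_k\le V_0=0$, which is (8).

If $\xi_*$ is a fixed point, then $\|G_k\|^2\le2\langle G_k,\xi_k-\xi_*\rangle$. Adding this to (8) gives the bound on $G_k$. The last assertion follows by induction from $(k+2)\|\xi_{k+1}-\xi_*\|\le(k+1)\|\xi_k-\xi_*\|+\|\xi_*\|$. QED

Our first theorem uses only the hypotheses of [6].

**THEOREM 1.** *Let the problem belong to $\mathcal F(L,D)$, and let $1\le\Lambda\le\sqrt k$. With $\theta=\beta=0$ and $h=\Lambda^2/k$, the algorithm gives*

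$$\|Qx_k+Rz_k-b\|\le\frac{\sqrt2\,LD}{\Lambda},\qquad \|(x_k,z_k)\|\le3\Lambda D.$$

*Proof.* Take $L=1$, so that $\|A\|^2\le1/2$ by (3). The variables $u$ and $v$ stay at zero, and $T$ reduces to $y\mapsto y-Ag(hA^Ty)$. Write $\Delta$ for the difference between the values of a quantity at two points. By (4) and $h\le1$,

$$\|\Delta y-A\Delta g\|^2=\|\Delta y\|^2-\frac2h\Delta g^T\Delta w+\|A\Delta g\|^2\le\|\Delta y\|^2.$$

So Lemma 2 applies with $G_j=F(w_j)$. By (8) and (5),

$$j\|F(w_j)\|^2\le-\frac2h\,g(w_j)^Tw_j\le\frac{2D^2}{h}.$$

For $j=k$ this is the residual bound. Since $\|F(w_0)\|=\|b\|\le D$, we also have

$$\|y_k\|\le\sum_{j<k}\|F(w_j)\|\le D\big(1+2\sqrt{2k/h}\,\big).$$

Therefore $\|w_k\|\le h\|y_k\|/\sqrt2\le(1+2\Lambda)D\le3\Lambda D$. QED

**THEOREM 2.** *Let the problem belong to $\mathcal M(L,D,\kappa)$, and let $1\le\Lambda\le\sqrt\kappa$. Put*

$$\gamma=\frac1{3\kappa},\qquad\beta=(1-\gamma)^2,\qquad\theta=\frac\gamma6,\qquad h=\theta\Lambda^2.$$

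*Then, for all $k$,*

$$\|Qx_k+Rz_k-b\|\le\frac{36\,\kappa LD}{\Lambda(k+1)},\qquad\|(x_k,z_k)\|\le3\Lambda D.$$

*Proof.* Take $L=1$. We construct an inner product for which $T$ is nonexpansive. By (3) and Lemma 1, the eigenvalues of $H=A^TA$ lie in $[1/(4\kappa^2),1/2]\subset[2\gamma^2,1]$. Put $P=hH+\theta I$. Then $\|P\|\le h+\theta\le1/9$.

Make the linear change of variables

$$\zeta=A^{-1}y,\qquad e=u-\theta\zeta,\qquad e'=v-\theta\zeta.$$

With $g=g(w)$, the equations (6) become

$$w=P\zeta+e,\qquad\zeta^+=\zeta-g,\qquad(e^+,e'^+)=S(e+\theta g,\ e'+\theta g), \tag{9}$$

where $S(e,e')=((1+\beta)e-He-\beta e',\ e)$. Define the quadratic form

$$W(e,e')=e^TH^{-1}e-e^T\big((1+\beta)H^{-1}-I\big)e'+\beta\,e'^TH^{-1}e'.$$

We claim that $W$ is positive definite and that

$$W(S(e,e'))=\beta W(e,e'),\qquad W(g,g)=\|g\|^2,\qquad W(e,e')\ge\tfrac38\|e\|^2. \tag{10}$$

It suffices to check this along an eigenvector of $H$, with eigenvalue $\lambda$. With $t=1+\beta-\lambda$ we have $S(e,e')=(te-\beta e',e)$ and

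$$\lambda W=e^2-tee'+\beta e'^2=\beta\Big(e'-\frac{te}{2\beta}\Big)^2+\frac{4\beta-t^2}{4\beta}\,e^2.$$

The two identities in (10) follow by substitution. Positive definiteness and the inequality follow from

$$4\beta-t^2=(\lambda-\gamma^2)\big((2-\gamma)^2-\lambda\big)\ge\frac\lambda2(1-\gamma)(3-\gamma)\ge\frac32\lambda\beta.$$

Now set

$$\|\xi\|_*^2=\zeta^TP\zeta+\frac{11}\gamma\,W(e,e').$$

Consider two states and write $W_\Delta=W(\Delta e,\Delta e')$. By (9), (4) and (10),

$$\begin{aligned}
(\Delta\zeta^+)^TP\Delta\zeta^+-\Delta\zeta^TP\Delta\zeta
&=-2\Delta g^T\Delta w+2\Delta g^T\Delta e+\Delta g^TP\Delta g\\
&\le\big(-1+\tfrac14+\tfrac19\big)\|\Delta g\|^2+4\|\Delta e\|^2\\
&\le-\tfrac{23}{36}\|\Delta g\|^2+11\,W_\Delta.
\end{aligned} \tag{11}$$

By (9), (10) and the triangle inequality for $W^{1/2}$,

$$W(\Delta e^+,\Delta e'^+)\le(1-\gamma)^2\big(W_\Delta^{1/2}+\theta\|\Delta g\|\big)^2\le(1-\gamma)W_\Delta+\frac{\theta^2}\gamma\|\Delta g\|^2. \tag{12}$$

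Adding $11/\gamma$ times (12) to (11) gives $\|\Delta\xi^+\|_*^2\le\|\Delta\xi\|_*^2-\frac13\|\Delta g\|^2$. So $T$ is nonexpansive for $\|\cdot\|_*$.

Let $F(w_*)=0$ with $\|w_*\|\le D$. Since $A$ is nonsingular, $g(w_*)=0$. Thus $\zeta=P^{-1}w_*$, $e=e'=0$ defines a fixed point $\xi_*$, and $\|\xi_*\|_*^2\le D^2/\theta$. By (9) and Lemma 2,

$$h\|F(w_k)\|^2\le g(w_k)^TPg(w_k)\le\|\xi_k-T(\xi_k)\|_*^2\le\frac{4D^2}{\theta(k+1)^2}.$$

Since $\sqrt{h\theta}=\Lambda/(18\kappa)$, this is the residual bound.

Finally, $w_k-w_*=P(\zeta_k-\zeta_*)+e_k$. The Cauchy–Schwarz inequality, (10) and Lemma 2 give

$$\|w_k-w_*\|^2\le\Big(h+\theta+\frac{8\gamma}{33}\Big)\|\xi_k-\xi_*\|_*^2\le(\Lambda^2+3)D^2\le4\Lambda^2D^2.$$

Hence $\|w_k\|\le3\Lambda D$. QED

The following theorem shows that these bounds are optimal. It is proved in Section 3.

**THEOREM 3.** *Let $L,D>0$, $k\ge1$ and $\kappa\ge24$. Put $\mu=\min\{\kappa,k\}$ and $c=10^{-6}$. There is an order $n$ with the following property. For every randomized method that makes at most $k$ calls, some problem of order $n$ in $\mathcal M(L,D,\kappa)$, with a unique solution, is such that, with probability at least $0.9$, the answer $(x,z)$ satisfies either $x^Tz>cD^2\mu/k$ or both*

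$$\|Qx+Rz-b\|\ge c\,LD\,\frac{\sqrt\mu}{k}, \tag{13}$$

$$\|Qx+Rz-b\|\,\big(D+\|(x,z)\|\big)\ge c\,LD^2\,\frac\mu k. \tag{14}$$

*For deterministic methods one can take $n=O(k^{10})$.*

**COROLLARY 1.** *Let $\kappa\ge24$ and $0<\varepsilon\le10^{-7}$. Consider methods that, on every problem of a given class, return with probability at least $1/2$ a complementary pair with residual at most $\varepsilon LD$. Up to universal constant factors, the least worst-case number of calls is:*

(a) *$\min\{\sqrt\kappa/\varepsilon,1/\varepsilon^2\}$ on $\mathcal M(L,D,\kappa)$;*

(b) *$\kappa/\varepsilon$ on $\mathcal M(L,D,\kappa)$, if the pair must have norm at most $3D$;*

(c) *$1/\varepsilon^2$ on $\mathcal F(L,D)$.*

*Proof.* The upper bounds come from Theorem 1 with $\Lambda=\sqrt k$, and from Theorem 2 with $\Lambda=\sqrt\kappa$ or $\Lambda=1$.

If $k$ calls suffice, (13) gives $\varepsilon\ge c\sqrt\mu/k$. So $k\ge c\sqrt\kappa/\varepsilon$ or $k\ge c^2/\varepsilon^2$, which proves (a). Taking $\kappa\ge1/\varepsilon^2$ proves (c). In case (b), inequality (14) gives $4\varepsilon\ge c\mu/k$. Since $4\varepsilon<c$, we must have $\mu=\kappa$, and so $k\ge c\kappa/(4\varepsilon)$. QED

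**COROLLARY 2.** *On $\mathcal F(L,D)$, $k$ iterations of the algorithm with $h=1$ and $\theta=\beta=0$ reduce the objective of (2) to at most $2\rho L^2D^2/k$. Conversely, for every method with at most $k$ calls there is a monotone problem in $\mathcal F(L,D)$, with a unique solution of norm at most $D$, on which*

$$f(x,z)\ge\min\{c^2\rho L^2D^2/k,\ (cD^2)^p\}$$

*with probability at least $0.9$.*

*Proof.* Apply Theorem 1 with $\Lambda=\sqrt k$ and Theorem 3 with $\kappa=\max\{24,k\}$. QED

**REMARKS.** The whole trade-off between residual and norm is sharp. For $1\le\Lambda\le\sqrt\mu$, Theorems 1 and 2 give residual $O(LD\mu/(k\Lambda))$ with norm at most $3\Lambda D$. By (14), no method with $k$ calls can guarantee a complementary pair of that norm with residual below $cLD\mu/(4k\Lambda)$.

Theorems 1 and 2 also hold when $x,z\ge0$ is replaced by $x\in\mathcal K$, $z\in\mathcal K^*$, for a closed convex cone $\mathcal K$ with projection $\Pi_{\mathcal K}$. One takes $x=\Pi_{\mathcal K}w$ and $z=x-w$, and replaces $|w|$ by the nonexpansive map $w\mapsto x+z$. The inequality $\bar s^T|w|\ge\bar w^Tw$ in Lemma 1 becomes $\bar x^Tz+\bar z^Tx\ge0$, and nothing else changes.

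## 3. Worst-Case Problems

We now prove Theorem 3. By scaling, we may take $L=4$ and $D=1$. We specify problems through $A$, $B$ and $b$, with $Q=A+B$ and $R=B-A$. A call is then equivalent to receiving $Ad$, $Bd$, $A^Td$ and $B^Td$. Set

$$m=k+2,\qquad\ell=\min\{\kappa/8,\,3k\},\qquad\nu=2^{-1/m},\qquad\delta=10^{-5}m^{-3},$$

$$\omega=\sqrt{\frac2{\ell-1}},\qquad\alpha=\frac1{\sqrt{8k}},\qquad a=\frac\alpha\omega\Big(1-\frac{1-\nu}\ell\Big)^m.$$

Then $3\le m\le3k$, $\ell\ge\max\{3,\mu/8\}$, $\omega\le1$ and $3/4\le\nu\le1-1/(2m)$. The last factor of $a$ lies between $\nu^m=1/2$ and $1$. Therefore

$$\max\Big\{\frac1{32k},\ \frac\mu{768k}\Big\}\le\frac{\ell}{96k}\le a^2\le\frac3{16}. \tag{15}$$

### 3.1. The model problems

Let $n=(2m+4)N$, and divide the coordinates into $2m+4$ blocks of size $N$. A *frame* is a list of unit vectors $\phi_0,\dots,\phi_{m+2},\psi_0,\dots,\psi_m$, each supported on its own prescribed block, such that:

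- $\phi_0$ and $\psi_0$ are the first coordinate vectors of their blocks;
- $\phi_{m+2}$ has entries $\pm N^{-1/2}$ on its block, with arbitrary signs;
- every other vector is an arbitrary coordinate vector of its block.

The vector $\bar\phi=|\phi_{m+2}|$ does not depend on the frame. Define

$$\begin{aligned}
A_0&=I-\Big(1-\frac1\ell\Big)\sum_{j=1}^m\phi_j\phi_{j-1}^T-\phi_{m+1}\phi_m^T-(1-\omega)\phi_{m+1}\phi_{m+1}^T-\phi_{m+2}\phi_{m+1}^T,\\
B_0&=-\frac\nu\ell\sum_{j=1}^m\phi_j\phi_{j-1}^T+\nu\,\psi_0\bar\phi^T-\nu\sum_{j=1}^m\psi_j\psi_{j-1}^T,
\end{aligned} \tag{16}$$

and $b=\alpha\phi_0+\nu a\psi_0$. The vector $b$ does not depend on the frame either.

Given $w$, write $\sigma_j=\phi_j^Tw$ and $\tau_j=\psi_j^Tw$, and let $u$ now denote the part of $w$ in the block of $\phi_{m+2}$. The equation $A_0w+B_0|w|=b$ reads, with $1\le j\le m$,

$$\begin{gathered}
\sigma_0=\alpha,\qquad\sigma_j=\Big(1-\frac1\ell\Big)\sigma_{j-1}+\frac\nu\ell|\sigma_{j-1}|,\\
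\omega\sigma_{m+1}=\sigma_m,\qquad u=\sigma_{m+1}\phi_{m+2},\\
\tau_0=\nu\,(a-\bar\phi^T|u|),\qquad\tau_j=\nu|\tau_{j-1}|,
\end{gathered}$$

and all other coordinates of $w$ vanish.

The first chain carries a weak signal, which is amplified at its end and produces $u$. Then $|u|$ cancels the source of the second chain, so that chain is zero at the solution. A method that has not reached the end of the first chain cannot produce the right $u$. It must carry the source along the second chain, which costs both norm and residual.

**LEMMA 3.** *For every frame,*

$$\|A_0\|\le2,\qquad\|B_0\|\le1,\qquad\|A_0^{-1}B_0\|\le\nu,\qquad\|A_0^{-1}\|^2\le\ell^2+\ell.$$

*Moreover, $A_0w+B_0|w|=b$ has a solution $w^0$ with $\|w^0\|^2\le3/4$.*

*Proof.* The matrix $A_0$ is a diagonal matrix of norm one minus a weighted shift of norm at most one. The terms of $B_0$ have orthonormal left factors, orthonormal right factors, and coefficients of modulus at most one. This gives the first two bounds.

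Suppose that $\sigma_j=(1-1/\ell)\sigma_{j-1}+t_j/\ell$ for $1\le j\le m$, that $\omega\sigma_{m+1}=\sigma_m$, and that $u=\sigma_{m+1}\phi_{m+2}$. Convexity of the square gives $\sigma_{j-1}^2+\ell(\sigma_j^2-\sigma_{j-1}^2)\le t_j^2$. Summing over $j$ and using $1+2/\omega^2=\ell$, we get

$$\sum_{j=0}^{m+1}\sigma_j^2+\|u\|^2=\sum_{j=0}^{m-1}\sigma_j^2+\ell\sigma_m^2\le\ell\sigma_0^2+\sum_{j=1}^mt_j^2. \tag{17}$$

If $A_0w=B_0d/\nu$, then (17) applies with $\sigma_0=0$ and $t_j=-\phi_{j-1}^Td$. The only other nonzero coordinates of $w$ are $\tau_0=\bar\phi^Td$ and $\tau_j=-\psi_{j-1}^Td$. Bessel's inequality gives $\|w\|\le\|d\|$, which is the third bound.

Next write a vector $d$ as $d'+d''+d'''$, where $d'\in\operatorname{span}(\phi_0,\dots,\phi_m)$, $d''$ is a multiple of $\phi_{m+1}$, and $d'''$ is orthogonal to $\phi_0,\dots,\phi_{m+1}$. By (17), $\|A_0^{-1}d'\|\le\ell\|d'\|$. The vector $A_0^{-1}\phi_{m+1}=(\phi_{m+1}+\phi_{m+2})/\omega$ has norm $\sqrt{\ell-1}$, and $A_0^{-1}d'''=d'''$. The Cauchy–Schwarz inequality gives the fourth bound.

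A solution is given by $\sigma_j=\alpha(1-(1-\nu)/\ell)^j$ for $j\le m$, $\sigma_{m+1}=a$ and $u=a\phi_{m+2}$, with all other coordinates zero. By the identity in (17), its squared norm is at most $(m+\ell)\alpha^2\le3/4$. QED

### 3.2. Perturbed problems

The orthant is not rotation invariant, so the frame cannot be hidden by an arbitrary rotation. We shall hide it by a small perturbation instead. In this subsection we assume that

$$\|A-A_0\|\le\delta,\qquad\|B-B_0\|\le\delta. \tag{18}$$

**LEMMA 4.** *Under (18), the problem given by $A$, $B$, $b$ belongs to $\mathcal M(4,1,\kappa)$ and has a unique solution. Moreover, $\|w\|\le1+24m^2\|F(w)\|$ for all $w$.*

*Proof.* Lemma 3 gives $\|A_0^{-1}\|\le1.2\,\ell$, so $\|A^{-1}\|\le2\ell\le6m$. From

$$A^{-1}B-A_0^{-1}B_0=A^{-1}\big[(B-B_0)-(A-A_0)A_0^{-1}B_0\big]$$

we get $\|A^{-1}B\|\le\nu+12m\delta\le1-1/(4m)$. So the problem is monotone by Lemma 1. By (3), the singular values of $(Q,R)$ lie in $[1/(2\ell),4]\subset[4/\kappa,4]$.

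The map $w\mapsto A^{-1}(b-B|w|)$ is a contraction. Its unique fixed point $w_*$ satisfies, for all $w$,

$$\|w-w_*\|\le4m\|A^{-1}F(w)\|\le24m^2\|F(w)\|.$$

Since $\|F(w^0)\|\le2\delta$, we have $\|w_*\|\le\sqrt{3/4}+48m^2\delta\le1$. QED

**LEMMA 5.** *Assume (18). Let $x,z\ge0$ with $x^Tz\le a^2/64$, and suppose that $w=x-z$ satisfies*

$$|\phi_{m+1}^Tw|\le\delta\|w\|,\qquad|\psi_m^Tw|\le\delta\|w\|. \tag{19}$$

*Then $r=Qx+Rz-b$ satisfies*

$$\|r\|\ge\frac a{32\sqrt m},\qquad\|r\|\,(1+\|w\|)\ge\frac{a^2}{200}.$$

*Proof.* Both conclusions are clear if $\|r\|>a/32$, so assume $\|r\|\le a/32$. Put $s=x+z$. Then

$$\|s-|w|\|=2\|\min(x,z)\|\le2\sqrt{x^Tz}\le a/4.$$

It follows that $\|F(w)\|\le\|r\|+\|B\|a/4\le1/2$. Lemma 4 then gives $\|w\|\le\|s\|\le13m^2$.

Let $r_0=A_0w+B_0s-b$ and $\eta=26m^2\delta$. By (18), (19) and (15),

$$\max\{\|r-r_0\|,\ |\sigma_{m+1}|,\ |\tau_m|\}\le\eta\le\frac a{100\sqrt m}.$$

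In particular, $\|r_0\|\le a/16$.

The part of $r_0$ in the block of $\phi_{m+2}$ is $u-\sigma_{m+1}\phi_{m+2}$. Hence $\|u\|\le a/100+a/16$. Also $\bar\phi^Ts\le\|u\|+a/4$. The component of $r_0$ along $\psi_0$ now gives

$$\tau_0=\nu(a-\bar\phi^Ts)+\psi_0^Tr_0\ge\frac34\Big(1-\frac1{100}-\frac1{16}-\frac14\Big)a-\frac a{16}\ge0.44\,a.$$

For $j\ge1$, since $s\ge w$ and $\psi_{j-1}$ is a coordinate vector,

$$\tau_j=\nu\,\psi_{j-1}^Ts+\psi_j^Tr_0\ge\nu\tau_{j-1}-|\psi_j^Tr_0|.$$

Using $\nu^m=1/2$ and the Cauchy–Schwarz inequality, we obtain

$$\tau_j\ge0.22\,a-\sqrt j\,\|r_0\|,\qquad0\le j\le m. \tag{20}$$

For $j=m$, (20) yields $\|r_0\|\ge a/(5\sqrt m)\ge20\eta$. Thus $\|r\|\ge\|r_0\|/2$, and the first conclusion follows.

Now put $J=\lfloor a^2/(100\|r_0\|^2)\rfloor$, so that $J\le m/4$. By (20), $\tau_j\ge0.12\,a$ for $0\le j\le J$. Therefore

$$\|w\|\ge0.12\,a\sqrt{J+1}\ge\frac{0.012\,a^2}{\|r_0\|}\ge\frac{0.006\,a^2}{\|r\|}.$$

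This proves the second conclusion. QED

By (15), $x^Tz\le c\mu/k$ implies $x^Tz\le a^2/64$. Since $m\le3k$ and $\|w\|\le\|(x,z)\|$, the conclusions of Lemma 5 imply (13) and (14) with $L=4$ and $D=1$. So it remains to find, for a given method, a frame and matrices satisfying (18) for which the answer satisfies (19).

Say that $\phi_j$ and $\psi_j$ have *level* $j$, and that $\bar\phi$ has level $0$. Let $A_0^t$ and $B_0^t$ be obtained from (16) by deleting every rank-one term with a factor of level greater than $t$. We use three facts.

(i) Each matrix in (16) has at most $2m+1$ rank-one terms, with coefficients of modulus at most one.

(ii) Both factors of a deleted term have level at least $t$.

(iii) In a uniformly random frame the vectors are independent, and each vector $\chi$ of positive level satisfies $\mathbb E(\chi^Td)^2\le\|d\|^2/N$ for every fixed $d$.

We may assume that the method makes exactly $k$ calls, at vectors $d_1,\dots,d_k$.

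### 3.3. Deterministic methods

Take $N=\lceil25m^3/\delta^2\rceil$, so that $n=O(k^{10})$. We choose the frame while the method runs. To each frame vector $\chi$ we attach a modified vector $\tilde\chi$, with $\tilde\chi=\chi$ at level $0$.

When $d_t$ is submitted, let $\Pi_t$ be the orthogonal projector onto $\operatorname{span}(d_1,\dots,d_t)$. By (iii), each frame vector $\chi$ of level $t$ can be chosen with $\|\Pi_t\chi\|^2\le m/N$. Put $\tilde\chi=\chi-\Pi_t\chi$. Answer the call using $A_0^t$ and $B_0^t$ with the modified vectors in place of the original ones.

When the method returns $(x,z)$, put $d_{k+1}=x-z$. Choose and modify all vectors of level greater than $k$ in the same way, using $\Pi_{k+1}$.

Let $A$ and $B$ be given by (16) with the modified vectors. Every modified vector of level at least $t$ is orthogonal to $d_t$. By (ii), all the answers given agree with those of $A$ and $B$. By (i), each of these matrices differs from its model by at most $2(2m+1)\sqrt{m/N}\le\delta$, so (18) holds. Finally, for $\chi=\phi_{m+1}$ or $\chi=\psi_m$,

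$$|\chi^Td_{k+1}|=|(\Pi_{k+1}\chi)^Td_{k+1}|\le\delta\|d_{k+1}\|.$$

This is (19), and Theorem 3 is proved for deterministic methods.

### 3.4. Randomized methods

Choose the frame uniformly at random and put

$$A=A_0+\vartheta\Gamma_1,\qquad B=B_0+\vartheta\Gamma_2,\qquad\vartheta=\frac\delta{3\sqrt n},$$

where $\Gamma_1$ and $\Gamma_2$ have independent standard Gaussian entries, independent of the frame. The standard bound $\mathbb P(\|\Gamma_i\|>3\sqrt n)\le e^{-n/2}$ (see [2]) shows that (18) holds with probability at least $1/2$.

Fix the random seed of the method. By linearity, and taking $n>k$, we may assume that $d_1,\dots,d_k$ are orthonormal. Define the spaces of matrices

$$\mathcal V_t=\{d_tv^T+v'd_t^T:\ v,v'\perp d_1,\dots,d_{t-1}\}.$$

They are mutually orthogonal for the Frobenius inner product. The new information supplied by call $t$ is exactly the orthogonal projection $Y_t$ of $(A,B)$ onto $\mathcal V_t\times\mathcal V_t$.

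Let $\mathcal G_t$ be the $\sigma$-field generated by the frame and $Y_1,\dots,Y_t$. The space $\mathcal V_t$ is determined by the earlier answers, and orthogonal components of a standard Gaussian vector are independent. By induction, conditionally on $\mathcal G_{t-1}$, the variable $Y_t$ is Gaussian on $\mathcal V_t\times\mathcal V_t$ with covariance $\vartheta^2I$. Its mean is the projection of $(A_0,B_0)$.

Denote this joint law of the frame and the answers by $\mathbb P$. Define a second law $\mathbb P'$ in the same way, except that the mean at step $t$ is the projection of $(A_0^t,B_0^t)$. Under $\mathbb P'$, the vector $d_t$ is independent of the frame vectors of level at least $t$, and the final answer is independent of those of level greater than $k$. By (iii) and Markov's inequality,

$$\mathbb P'\big(\text{(19) fails}\big)\le\frac2{N\delta^2}. \tag{21}$$

We transfer this estimate to $\mathbb P$. Let $X_t$ be the squared distance between the two conditional means at step $t$, divided by $\vartheta^2$. It is $\mathcal G_{t-1}$-measurable. The projection of a matrix $M$ onto $\mathcal V_t$ has squared Frobenius norm at most $\|Md_t\|^2+\|M^Td_t\|^2$. Applying this to $A_0-A_0^t$ and $B_0-B_0^t$, and using (i)–(iii), we get

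$$\mathbb E'X_t\le\frac{4(2m+1)^2}{N\vartheta^2}=\frac{36(2m+1)^2(2m+4)}{\delta^2}=:K.$$

The constant $K$ does not depend on $N$.

We claim that there are functions $\Omega_t$, depending only on $t$ and $K$, such that $\Omega_t(\pi)\to0$ as $\pi\to0$ and

$$E\in\mathcal G_t,\quad\mathbb P'(E)\le\pi\quad\Longrightarrow\quad\mathbb P(E)\le\Omega_t(\pi). \tag{22}$$

Take $\Omega_0(\pi)=\pi$, and $\Omega_t(\pi)=1$ for $t\ge1$ and $\pi\ge1$. Suppose that $\Omega_{t-1}$ has been found. Let $E\in\mathcal G_t$ with $\mathbb P'(E)\le\pi<1$. Let $Z=\mathbb P'(E\mid\mathcal G_{t-1})$, computed from the Gaussian kernel above. The likelihood ratio of the two kernels has second moment $e^{X_t}$ under the kernel of $\mathbb P'$. So the Cauchy–Schwarz inequality gives

$$\mathbb P(E\mid\mathcal G_{t-1})\le e^{X_t/2}Z^{1/2}.$$

The events $\{X_t>\frac14\ln(1/\pi)\}$ and $\{Z>\sqrt\pi\}$ belong to $\mathcal G_{t-1}$. By Markov's inequality, their $\mathbb P'$-probabilities are at most $4K/\ln(1/\pi)$ and $\sqrt\pi$. Outside these events, $e^{X_t/2}Z^{1/2}\le\pi^{1/8}$. Thus (22) holds with

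$$\Omega_t(\pi)=\Omega_{t-1}\Big(\frac{4K}{\ln(1/\pi)}\Big)+\Omega_{t-1}(\sqrt\pi)+\pi^{1/8}.$$

By (21) and (22), we can choose $N$, independently of the method and its seed, so that (19) fails with $\mathbb P$-probability at most $0.05$. Average over the seed and condition on (18). The failure probability is then at most $0.1$. Hence there is a frame, with matrices satisfying (18), for which (19) holds with probability at least $0.9$ over the seed. This completes the proof of Theorem 3. QED

## 4. Final Remarks

The hypotheses under which [6] identifies the stationary points of (2) with the solutions of (1) also give a convergence rate independent of dimension and conditioning. After $k$ calls, the best value of the objective of (2) that can be guaranteed is of order $1/k$. For a monotone LCP, Theorem 2 gives order $1/k^2$. The gap measures the cost of keeping an ill-conditioned problem in horizontal form.

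The results concern the residual, in exact arithmetic and in the worst case over all dimensions. The lower bounds do not cover methods that inspect the entries of $Q$ and $R$, for instance to build a preconditioner. We have not tried to optimize the constants, and we report no numerical experiments.

Two questions remain open. Our algorithm is not designed as a descent method for (2), and we do not know whether a standard bound constrained method applied to (2) attains the optimal rate. By (14), any method that does so must sometimes move far from the solution. Also, the argument of Section 3.4 needs a very large dimension, and we do not know whether a dimension polynomial in $k$ suffices against randomized methods.
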